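# A Single Elliptical Odor Spot Can Trap a Sensitive Bilateral Searcher

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bilateral model of olfactory navigation, an animal moves at constant speed and turns toward the sensor that detects more odor. We ask whether one odor spot can hold such an animal, and find that the answer depends on the shape of the spot. Take the landscape $\exp(-x^2/\rho-y^2)$ and forward-pointing sensors of any length. If $\rho=1$, almost every trajectory escapes, whatever the sensitivity. For every $\rho>1$ and all sufficiently high sensitivities, there are two stable periodic orbits on which the animal shuttles along the long axis, crossing it exactly $\lfloor\rho\rfloor+1$ times between turns. If $\rho$ avoids a discrete subset of $(1,3/2)\cup\{2\}$, the probability of capture by these orbits tends to one as the sensitivity grows, for any density of initial states. With short sensors and a suitable sensitivity, such orbits also exist at every nondegenerate peak of a smooth landscape whose Hessian eigenvalue ratio is not an integer.

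## 1. Introduction

Many animals smell in stereo. They compare the signals at two antennae or nostrils and turn toward the stronger one, a strategy called tropotaxis. Reaching a source in this way is only part of the task. An animal that does not slow down will run past the source, and it is not obvious that the same reflex can bring it back.

Steering rules of this kind appear in Braitenberg's vehicles [2] and in models of ant trail following [3]. Rañó analyzed vehicles whose speed varies with the stimulus, near point-like and parabolic sources, and found oscillations and periodic trajectories [8, 9]. Riman, Victor, Boie and Ermentrout [10] studied the constant-speed model used here. From computed phase planes they concluded that an isolated Gaussian spot has no stable bounded solutions. They also found numerically that two spots can support stable periodic orbits, with winding number zero or one. All of their spots are round, and we ask what happens when a single spot is not.

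In this paper, we first prove that the round spot has no attractor for any forward-pointing sensors. We then show that every elliptical Gaussian spot, however close to round, traps a sufficiently sensitive animal. We determine the limiting shape and the topology of the attracting orbits. Outside a discrete set of shapes, we show that their basins fill almost all of phase space as the sensitivity grows. Finally, we extend the existence result to other peaks, including those of two arbitrarily distant round spots.

The animal turns back at a cusp of a slow manifold. Kristiansen and Pedersen [6] analyzed such a cusp in coupled neurons. They showed that, as for folded nodes [12], Weber's equation counts the small oscillations when an eigenvalue ratio is not an integer. The first half of Section 4.3 uses their mechanism. Integer ratios give the resonance of Ackerberg and O'Malley [1], which is known to be sensitive to higher-order terms [7]. We need in addition to resolve this resonance, to treat a nonlinear passage for nearly round spots, and to prove that the global return is a contraction.

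## 2. The Model

The animal is at $(x,y)$ with heading $\theta$. Its sensors have length $l>0$ and make angles $\pm\phi$ with the heading, where $0<\phi<\pi/2$. Put $a=l\cos\phi$ and $b=l\sin\phi$. The left and right sensors are at $\mathbf h\pm b\mathbf n$, where
$$\mathbf h=(x+a\cos\theta,\;y+a\sin\theta),\qquad \mathbf n=(-\sin\theta,\cos\theta).$$
If they detect concentrations $C_L$ and $C_R$, the dimensionless model of [10] is
$$\dot x=\cos\theta,\qquad \dot y=\sin\theta,\qquad \dot\theta=\beta\,(C_L-C_R),\tag{1}$$
with sensitivity $\beta>0$. Until Section 5 the landscape is
$$C=e^{-Q},\qquad Q(x,y)=x^2/\rho+y^2,\qquad \rho\ge1 .$$
Its aspect ratio is $\sqrt\rho$. This family joins the round spot of [10] to the infinite trail. The *winding number* of a periodic orbit is the change in $\theta/2\pi$ over one period.

## 3. Round Spot

Riman et al. found a conserved quantity for a short-sensor approximation. A modification of it is an exact Lyapunov function.

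**Theorem 3.1.** *Let $\rho=1$, with any $\beta,l>0$ and $0<\phi<\pi/2$. Every trajectory either tends to infinity or tends to a circular orbit about the source. The initial states of the second kind have measure zero.*

*Proof.* Let $u=x\cos\theta+y\sin\theta$, $w=x\sin\theta-y\cos\theta$ and $r^2=u^2+w^2$. Then
$$\dot u=1-\omega w,\qquad \dot w=\omega u,\qquad \omega:=\dot\theta=2\beta e^{-r^2-l^2-2au}\sinh 2bw .$$
Outside a large disc $\dot u>1/2$, and $r\dot r=u$ everywhere. So a trajectory either is bounded or has $r\to\infty$. The line $w=0$ is invariant, with $\dot u=1$, and hence does not meet the limit set of a bounded trajectory. By symmetry take $w>0$, and define
$$H=\beta e^{-r^2-l^2}+\frac1{2b}\log\tanh bw .$$
Then
$$\dot H=-2\beta e^{-r^2-l^2}\,u\,(1-e^{-2au})\le0 .$$
By LaSalle's principle, the limit set of a bounded trajectory consists of equilibria $u=0$, $\omega w=1$. These are circular orbits. There are at most two with $w>0$, because $we^{-w^2}\sinh 2bw$ is strictly log-concave.

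The divergence at an equilibrium is $2a\omega w=2a>0$. The set of points that stay forever in a small neighborhood of it is mapped into itself with its area expanded, so it has area zero. The set of points converging to the equilibrium is a countable union of preimages of this set. ∎

## 4. Elliptical Spots

Fix $\rho>1$, $l$ and $\phi$, and put
$$\nu=\rho-1,\qquad n=\lfloor\rho\rfloor,\qquad L=(\rho-1)\,l\cos\phi .$$
A *turn* is a point of a trajectory at which $\cos\theta=0$.

**Theorem 4.1.** *For all sufficiently large $\beta$, (1) has two exponentially stable periodic orbits $\Gamma^\pm$, mirror images in the $x$-axis, with the following properties.*

1. *Each has two turns and crosses the $x$-axis exactly $n+1$ times between consecutive turns. The winding numbers are $0$ if $n$ is odd and $\pm1$ if $n$ is even.*
2. *As $\beta\to\infty$, their paths converge to the segment $|x|\le L$, $y=0$. At the turns,*
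$$|x|-L\asymp(\log\beta/\beta)^{1/2},\qquad |y|\asymp\beta^{-3/4}(\log\beta)^{-1/4}.$$
3. *Their nontrivial Floquet multipliers are $O(1/\log\beta)$.*

To describe the basins, let $\mathcal G$ be the set of states with
$$xy\ne0,\qquad C_L\ne C_R,\qquad |x|^{2/3}+|\rho y|^{2/3}\ne L^{2/3}.$$
It is open and has full measure.

**Theorem 4.2.** *There is a set $E\subset(1,3/2)\cup\{2\}$, independent of $l,\phi$ and with no accumulation point except possibly $1$, such that the following holds for $\rho\in(1,\infty)\setminus E$. Each compact subset of $\mathcal G$ lies in the union of the basins of $\Gamma^\pm$ for all sufficiently large $\beta$. In particular, if the initial state has a fixed probability density, the probability of capture tends to $1$ as $\beta\to\infty$.*

We prove both theorems by following the animal from one turn to the next.

### 4.1. Slow and fast variables

Measure position and time in units of $L$. Expanding $Q(\mathbf h\pm b\mathbf n)$, with $\mathbf h$ still in the original units, gives
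$$C_L-C_R=2e^{-Q(\mathbf h)-b^2Q(\mathbf n)}\sinh(2bLF/\rho),$$
$$F=x\sin\theta-\rho y\cos\theta-\sin\theta\cos\theta .$$
Thus (1) becomes
$$\dot x=\cos\theta,\qquad\dot y=\sin\theta,\qquad\epsilon\dot\theta=m(x,y,\theta)\,F,\tag{2}$$
where $1/\epsilon=4\beta bL^2\rho^{-1}e^{-\rho a^2-b^2}$. The function $m$ is smooth, positive and independent of $\epsilon$, with $m(1,0,0)=1$. It is invariant under the two symmetries
$$(x,y,\theta)\mapsto(x,-y,-\theta),\qquad (x,y,\theta)\mapsto(-x,y,\pi-\theta).$$
Put $z=x-1$. Then
$$\mu(z):=\frac1{m(1+z,0,0)}=e^{2aLz+L^2z^2/\rho}=1+\mu_1z+\mu_2z^2+O(z^3),\qquad\mu_2>0 .$$
We use only the listed properties of $m$ and the sign of $\mu_2$. That sign is needed only when $\rho$ is an integer.

Let $G=\partial_\theta F$. On the critical manifold $F=0$,
$$x=\cos^3\theta+G\cos\theta,\qquad \rho y=-\sin^3\theta+G\sin\theta .\tag{3}$$
The folds $G=0$ therefore lie over an astroid, as in the Stoner–Wohlfarth model of a magnet [11]. This is the curve excluded from $\mathcal G$. It has a cusp at $(x,y)=(1,0)$.

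Away from the folds we use a standard consequence of Fenichel's theorem on slow manifolds and their stable fibers [5, Theorem 9.1].

**(F)** *Suppose the fast equation, with $x,y$ frozen, carries an initial state to a zero of $F$ with $G<0$. Suppose the reduced solution on $F=0$ then keeps $G<0$ until it crosses a plane $x=\mathrm{const}$ transversally at a positive time. For nearby initial states and small $\epsilon$, the position stays within $O(\epsilon)$ of the corresponding reduced solution up to that plane. The crossing state is a $C^2$ function of the initial state and of $\epsilon\ge0$.*

We consider two kinds of sequences of solutions, with $\epsilon\to0$.

- An *arrival* has initial states converging to a point of $\mathcal G$.
- A *return* starts at $(x_0,y_0,\pi/2)$ with $x_0\to-1$ and $\epsilon^{4/5}\le|y_0|\le\epsilon^{2/3}$.

All assertions hold for small $\epsilon$ along arbitrary such sequences, which gives the uniformity needed in the theorems. We write $\Lambda=\sqrt{\log(1/\epsilon)}$ and use $c$ for positive constants that may change.

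### 4.2. Approach to the cusp

While $\cos\theta>0$, the path is a graph $y(z)$ with slope $y'=\tan\theta$, and
$$\epsilon y''=M\,[(z+1-\cos\theta)y'-\rho y],\qquad M=m\sec^2\theta .\tag{4}$$
For a return, a *variation* means $\partial y/\partial x_0$ or $y_0\,\partial y/\partial y_0$, taken at fixed $z$. The right side of (4) is odd in $(y,y')$. So $y$ and its variations each satisfy an equation of the form
$$\epsilon\mu\,\eta''=(z+e_1)\eta'-(\rho+e_2)\eta,\qquad e_1,e_2=O(y^2+y'^2).\tag{5}$$

For $z<0$ and $y\neq0$, set $p=zy'/y$, $\zeta=y^2/|z|^3$ and $T=-\log|z|$. Then
$$p_T=p^2-p+\frac{z^2M}{\epsilon}\Big[\rho-p+p\,\frac{1-\cos\theta}{|z|}\Big],\qquad \zeta_T=(3-2p)\zeta .\tag{6}$$
Since $y'^2=p^2\zeta|z|$, the bracket equals $f(p,\zeta)+O(|z|)$ for bounded $p,\zeta$, where
$$f=\rho-p+\tfrac12p^3\zeta .$$
Define
$$(p_*,\zeta_*)=\begin{cases}(\rho,\,0),&\rho\ge3/2,\\ \big(\tfrac32,\ \tfrac8{27}(3-2\rho)\big),&\rho<3/2.\end{cases}$$
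At this point $f=0$, and $f_p$ equals $-1$ or $-2\nu$ respectively. Nearby, $f=0$ is therefore a graph $p=P(\zeta)$ with $P'>0$. Let
$$\mathcal B_\gamma=\{\zeta>0,\ |\zeta-\zeta_*|\le\gamma,\ |p-P(\zeta)|\le\gamma^2\}.$$

**Lemma 4.3.** *Fix a small $\gamma>0$. There are constants $\Delta,K>0$ such that:*

*(a) After a symmetry is applied, an arrival has $(p,\zeta)\in\mathcal B_\gamma$ for $-\Delta\le z\le-K\sqrt\epsilon$. If $\rho\ge3/2$, then $\zeta\to0$ at $z=-K\sqrt\epsilon$.*

*(b) A return has no further turn and no zero of $y$ up to $z=-K\sqrt\epsilon$, and $|y|\asymp|y_0|$ at $z=-1$. For $-1\le z\le-K\sqrt\epsilon$ it has $|p-\rho|\le\gamma$ and $y=O(\epsilon^{2/3}|z|)$, and its variations satisfy $\eta=O(|y|)$ and $\eta'=O(|y'|)$.*

*Proof.* (a) The function $F$ has mean zero in $\theta$. Starting in $\mathcal G$, the fast equation thus converges to a simple zero, where $G<0$. There $\sin\theta\cos\theta\ne0$, because $xy\ne0$. By symmetry take $\cos\theta>0$. In the time $\varsigma$ given by $dt=|G|\,d\varsigma$, the reduced flow is
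$$\theta_\varsigma=-\nu\sin\theta\cos\theta,\qquad |G|_\varsigma=-(1+\nu\sin^2\theta)|G|+3\nu\sin^2\theta\cos^2\theta .$$
So $G$ stays negative, and $\theta$ and $G$ tend to zero exponentially. By (3), the reduced solution runs into the cusp with $z<0$ and $y\ne0$.

The ratio $X=|G|/\sin^2\theta$ satisfies
$$X_\varsigma=(2\nu-1+O(\theta^2))X+3\nu+O(\theta^2).$$
It tends to $3\nu/(1-2\nu)$ if $\nu<1/2$, and to infinity otherwise. Along the reduced solution,
$$\frac{|z|}{y'^2}\sim\frac32+X,\qquad p=\frac{\rho}{1-(1-\cos\theta)/|z|}>\rho,\qquad\zeta=\frac{y'^2}{p^2|z|}.$$
Hence $(p,\zeta)\to(p_*,\zeta_*)$. By (F), for any small fixed $\Delta$, the arrival reaches $z=-\Delta$ inside $\mathcal B_\gamma$ and with $p>\rho$.

On the faces $\zeta=\zeta_*\pm\gamma$ that lie in $\zeta>0$, the factor $3-2p$ has sign $\mp$. On the faces $p-P(\zeta)=\pm\gamma^2$, the bracket in (6) has sign $\mp$ if $\Delta$ is small, and its term dominates if $K$ is large. So the arrival stays in $\mathcal B_\gamma$.

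By (6), $p$ cannot decrease through $\rho$. If $\rho\ge3/2$, then $\zeta$ is therefore nonincreasing. At each fixed $z<0$ it converges to its reduced value, which tends to zero with $z$. This proves the last claim.

(b) At $\theta=\pm\pi/2$ we have $F=\pm x$, so the return stays in $|\theta|<\pi/2$ while $x<0$. From $(-1,0,\pi/2)$ the fast equation tends to $\theta=0$. The reduced solution then follows the axis, where $G=z<0$, and its linearization is $zy'=\rho y$. Since $\epsilon=o(|y_0|)$, (F) shows that $y$ keeps its sign up to $z=-1$, and that there
$$(y,y')=2^{-\rho}y_0\big((1,-\rho)+o(1)\big),\qquad \eta,\eta'=O(|y_0|).$$

Take $\gamma<\nu$. As long as $|p-\rho|\le\gamma$, the ratio $|y/z|$ decreases. Thus $y'=O(\epsilon^{2/3})$ and $\zeta=O(\epsilon^{5/6})$. The bracket in (6) is $\rho-p+O(\zeta)$, so $|p-\rho|\le\gamma$ persists if $K$ is large.

For a variation put $\chi=\eta/y$. Equation (5), for $\eta$ and for $y$, gives
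$$\epsilon\mu\chi''=(z+e_1-2\epsilon\mu p/z)\,\chi'+O(\epsilon^{4/3}/|z|)\,\chi .$$
For large $K$ the coefficient of $\chi'$ is at most $-|z|/2$. So $|\chi'|$ decreases whenever it exceeds $c\epsilon^{1/3}|\chi|$. Hence $\chi$ and $\chi'$ stay bounded, which gives the estimates on $\eta$. ∎

### 4.3. Passage through the cusp

We need the following facts about the parabolic cylinder function $D_\rho$ [4, Chapter 8].

**(W)** *Let $\rho>0$ be a noninteger. The solutions of $V''=\tau V'-\rho V$ that grow at most polynomially as $\tau\to-\infty$ are the multiples of $V_\rho=e^{\tau^2/4}D_\rho(-\tau)$. This function has exactly $\lfloor\rho\rfloor+1$ real zeros, and $V_\rho'/V_\rho\sim\tau$ as $\tau\to+\infty$.*

**Lemma 4.4.** *Consider a return, or an arrival with $\rho\ge3/2$ and $\rho\ne2$. Given $K_0$, there are a constant $N$ and a value $z_1=z_1(\epsilon)$, with $K_0\sqrt\epsilon\le z_1=O(\sqrt\epsilon\Lambda)$, such that the path continues as a graph to $z_1$, and there*
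$$0<y/\sin\theta\le\sqrt\epsilon,\qquad \epsilon^N\le|\theta|\le\epsilon^{1/4}.$$
*A return has exactly $n+1$ zeros of $y$ before $z_1$. At $z_1$ it has $|\theta|\le\epsilon^{1/2}$, and its variations satisfy $\eta=O(|y|)$ and $\eta'=O(|y'|)$.*

*Proof.* Put $z=\sqrt\epsilon\,\tau$. Equation (5) becomes
$$\mu\,\eta_{\tau\tau}=(\tau+e_1/\sqrt\epsilon)\,\eta_\tau-(\rho+e_2)\eta .\tag{7}$$
By Lemma 4.3, $p$ is bounded during the approach, so there $|y|$ is bounded below by a power of $\epsilon$.

*Noninteger $\rho$.* Let $\hat y$ be $y$ divided by its value at $\tau=-K$. Since $\zeta\to0$ there, $e_1/\sqrt\epsilon$ and $e_2$ are $o(1)\cdot(\hat y^2+\hat y_\tau^2)$. Along subsequences, $\hat y$ therefore converges in $C^2$ on bounded intervals to a solution of $V''=\tau V'-\rho V$. The limit has $\tau V'/V$ bounded for $\tau\le-K$, so by (W) it is $V_\rho/V_\rho(-K)$.

Take $z_1=\sqrt\epsilon\,\tau_1$, with $\tau_1\ge K_0$ fixed beyond the zeros of $V_\rho$ and such that $0<V_\rho/V_\rho'<1/2$ there. The statements about $y$ and $\theta$ follow. In particular, $\theta=O(\epsilon^{2/3})$ for a return. Variations, normalized in the same way, are bounded in $C^1$ on $[-K,\tau_1]$ by (7). Since $V_\rho$ and $V_\rho'$ are nonzero at $\tau_1$, this proves their estimates.

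*Integer $\rho=n\ge2$.* The limit is now the monic Hermite polynomial $He_n$, which has no exponentially growing part. We must compute the part of order $\epsilon$.

Take $\tau_1=\frac32\Lambda$ and $z_1=\sqrt\epsilon\,\tau_1$, so that $e^{\tau_1^2/2}=\epsilon^{-9/8}$. We work on $|\tau|\le\tau_1$. In the rest of this proof, primes denote $d/d\tau$ and $O^*$ ignores powers of $\Lambda$.

The comparison equation
$$(1+\sqrt\epsilon\mu_1\tau)Z''=\tau Z'-nZ$$
has a monic polynomial solution $Z$ of degree $n$, whose coefficients converge to those of $He_n$. Let
$$\varpi=\exp\Big(-\int_0^\tau\frac{t\,dt}{1+\sqrt\epsilon\mu_1t}\Big)\sim e^{-\tau^2/2},\qquad I(\tau)=\int_{-\infty}^\tau t^2He_n''He_n\,e^{-t^2/2}\,dt .$$
By orthogonality, $I(\infty)=n(n-1)\,n!\sqrt{2\pi}>0$. Fix $K_1\ge K$ beyond the zeros of $He_n$ and such that $I\ge I(\infty)/2$ on $[K_1,\infty)$.

Let $Y$ be the second solution with $Y(K_1)=0$ and $ZY'-Z'Y=1/\varpi$. Integrating $(Y/Z)'=1/(\varpi Z^2)$ on $|\tau|\ge K_1$ gives $Y,Y',Y''=O^*(1/\varpi)$, and
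$$Y\sim\frac1{\tau\varpi Z},\qquad Y'\sim\frac1{\varpi Z}\qquad\text{at }\tau=\pm\tau_1 .\tag{8}$$

Let $\alpha$ be the value of $y/Z$ at $-\tau_1$. Choose $\gamma$ in Lemma 4.3 so that $|p-n|\le1/10$. Then $\alpha^2=O^*(\epsilon^{2.9})$, both for arrivals, where $n\ge3$, and for returns. For $\eta=y$ or a variation, write
$$\eta/\alpha=AZ+BY,\qquad\eta'/\alpha=AZ'+BY' .$$
At $-\tau_1$, Lemma 4.3 and (8) give $B=O^*(\epsilon^{9/8})$ and $A=A_0=O(1)$. For $\eta=y$ they give $A_0\to1$. Variation of constants in (7) yields $A'=-\varpi Y\psi$ and $B'=\varpi Z\psi$, where
$$\psi=\Big(\frac{1+\sqrt\epsilon\mu_1\tau}{\mu}-1\Big)(AZ''+BY'')+\frac{e_1\eta'/\sqrt\epsilon-e_2\eta}{\alpha\mu}.$$

Suppose that $|A-A_0|\le1$ and $|B|\le\epsilon\Lambda$, first for $\eta=y$. Then $y,y'=O^*(|\alpha|\epsilon^{-1/8})$, so $e_1/\sqrt\epsilon$ and $e_2$ are $O^*(\epsilon^{1.15})$. Consequently
$$\psi=-\epsilon\mu_2\tau^2AZ''+O^*(\epsilon^{1.15}+\epsilon^2/\varpi).$$
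Integration gives, uniformly in $\tau$,
$$A=A_0+O^*(\epsilon^{7/8}),\qquad B=-\epsilon\mu_2\big(A_0I(\tau)+o(1)\big).\tag{9}$$
This improves the supposed bounds, so (9) holds on the whole interval. The same argument then applies to the variations.

At $\tau_1$, $\epsilon Y$ has size $\epsilon^{-1/8}$ up to logarithms. Since $\mu_2>0$, we obtain
$$(y,y')\sim-\alpha\epsilon\mu_2I(\infty)\,(Y,Y').$$
Variations are bounded by constant multiples of these two quantities. Also $y/y'\sim1/\tau_1$ and $\theta=O^*(\epsilon^{0.825})$. This gives the estimates at $z_1$.

On $[-K_1,K_1]$, $y/\alpha\to He_n$ in $C^1$, which accounts for $n$ zeros. On $[K_1,\tau_1]$, the ratio $y/(\alpha Z)$ has derivative $B/(\varpi Z^2)<0$ and passes from positive to negative values. This gives exactly one more zero. ∎

### 4.4. The turn

Beyond the cusp the forward heading is unstable, and the animal swings around. The next lemma shows that the resulting offset from the axis hardly depends on the incoming offset.

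**Lemma 4.5.** *There are constants $K_0,c_0$ with the following property. Suppose a solution passes through $(z_1,y_1,\theta_1)$, where*
$$0\le z_1=O(\sqrt\epsilon\Lambda),\qquad \epsilon^N\le\theta_1=O(\epsilon^{1/4}),$$
$$z_1+1-\cos\theta_1\ge K_0\sqrt\epsilon,\qquad |y_1|\le\sqrt\epsilon\sin\theta_1 .$$

*(a) The heading increases to $\pi/2$. The position $(z_*,y_*)$ at that moment satisfies $0\le z_*=O(\sqrt\epsilon\Lambda)$ and*
$$c\,\epsilon^{3/4}\Lambda^{-1/2}\le y_*-y_1\le\frac{c_0\,\epsilon}{\max(\theta_1,\epsilon^{1/4})}.$$

*(b) If also $y_1>0$ and $\theta_1\le\epsilon^{1/2}$, then $z_*\asymp\sqrt\epsilon\Lambda$ and $y_*\asymp\epsilon^{3/4}\Lambda^{-1/2}$. An infinitesimal change with $\delta z_1=0$, $\delta y_1=O(y_1)$ and $\delta\theta_1=O(\theta_1)$ produces*
$$\delta z_*=O(\sqrt\epsilon),\qquad\delta y_*=O(y_*/\Lambda).$$

*Proof.* Put
$$q=\frac y{\sin\theta},\qquad D_0=z+1-\cos\theta,\qquad D=D_0-\rho q\cos\theta,\qquad J=\frac{\epsilon}{mD}.$$
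Then $F=D\sin\theta$. With $\sigma=\log\tan(\theta/2)$,
$$\frac{dy}{d\theta}=J,\qquad z_\sigma=J\cos\theta,\qquad q_\sigma=J-q\cos\theta .\tag{10}$$
The range of $\sigma$ has length $O(\Lambda^2)$.

(a) Suppose $z\le1$, $D_0\ge K_0\sqrt\epsilon$ and $|q|\le2\sqrt\epsilon$. For large $K_0$ we then have
$$D_0/2\le D\le2D_0,\qquad J\le\sqrt\epsilon/2,\qquad J/D\le1/(4\rho).$$
It follows that $D_0$ increases, that $(z^2)_\sigma=O(\epsilon)$, and that
$$|y|\le\sqrt\epsilon\,(\sin\theta_1+\theta/2)<2\sqrt\epsilon\sin\theta .$$
So the suppositions persist up to $\theta=\pi/2$, and $z_*=O(\sqrt\epsilon\Lambda)$. Up to constant factors, $D$ lies between $\sqrt\epsilon+\theta^2$ and $\sqrt\epsilon\Lambda+\theta^2$. Integrating $dy/d\theta=J$ proves (a), with $c_0$ depending only on $m$.

(b) For $\epsilon^{1/2}\le\theta\le\epsilon^{1/3}$ we have $D=O(z)$, and so $(z^2)_\sigma\ge c\epsilon$. Hence
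$$z\ge c\sqrt\epsilon\Lambda\quad\text{and}\quad D\ge c(\sqrt\epsilon\Lambda+\theta^2)\qquad\text{for }\theta\ge\epsilon^{1/3}.\tag{11}$$
At $\theta=\epsilon^{1/3}$ we have $y=O(\epsilon^{5/6})$. Integration of (11), together with (a), gives the sizes of $z_*$ and $y_*$.

The initial change has $\delta\sigma=O(1)$ and $\delta q=O(\sqrt\epsilon)$. Transferred along (10) to fixed $\sigma$, it has $\delta z,\delta q=O(\sqrt\epsilon)$. At fixed $\sigma$,
$$\delta J=-\frac JD(\delta z-\rho\cos\theta\,\delta q)+O(J\mathcal N),\qquad\mathcal N:=\max(|\delta z|,\rho|\delta q|).$$

We claim that the upper derivative of $\mathcal N$ in $\sigma$ is at most $cJ\mathcal N$. If $\mathcal N=|\delta z|$, the first term of $\delta J$ does not increase $|\delta z|$. If $\mathcal N=\rho|\delta q|$, the growth rate is at most $2\rho J/D-\cos\theta+cJ$. This is at most $cJ$ for $\theta\le\pi/3$ because $2\rho J/D\le1/2$, and for $\theta\ge\pi/3$ because $D\ge1/4$. The claim follows. Since $\int J\,d\sigma\to0$, we conclude that $\mathcal N=O(\sqrt\epsilon)$ throughout.

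Thus $\delta y=O(\epsilon^{5/6})$ at $\theta=\epsilon^{1/3}$, and afterward $\delta J=O(J/\Lambda)$ by (11). Therefore $\delta y_*=O(\epsilon^{5/6}+y_*/\Lambda)=O(y_*/\Lambda)$. ∎

### 4.5. The periodic orbits

*Proof of Theorem 4.1.* Consider the transversal section
$$\Sigma=\{\theta=\pi/2,\ \ -1-\epsilon^{1/3}\le x\le-1,\ \ \epsilon^{4/5}\le y\le\epsilon^{2/3}\}.$$
Solutions starting in $\Sigma$ are returns. By Lemmas 4.3–4.5, reflected if necessary, each crosses the axis $n+1$ times and next turns at
$$\big(1+z_*,\ (-1)^{n+1}y_*,\ (-1)^{n+1}\pi/2\big),$$
with $z_*,y_*$ as in Lemma 4.5(b). Apply the symmetry $(x,y,\theta)\mapsto(-x,y,\pi-\theta)$ if $n$ is odd, and $(x,y,\theta)\mapsto(-x,-y,\theta+\pi)$ if $n$ is even. This defines a map $\Pi$ from $\Sigma$ into its interior.

In the coordinates $(x,\log y)$, $\Sigma$ is a rectangle, and Lemmas 4.4 and 4.5(b) give $\|D\Pi\|=O(1/\Lambda)$. So $\Pi$ has a unique fixed point, which attracts all of $\Sigma$. The symmetry is an involution, so the Poincaré map is $\Pi^2$. We obtain a periodic orbit $\Gamma^+$ with two turns and multipliers $O(\Lambda^{-2})$. Its mirror image $\Gamma^-$ is a different orbit, since its left turn has $\theta=-\pi/2$.

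Between turns on $\Gamma^+$, the heading changes by $0$ if $n$ is odd and by $-\pi$ if $n$ is even. This gives the winding numbers. Also $x$ is monotone between turns and $y\to0$ uniformly. Returning to the original units gives property 2. ∎

### 4.6. Basins of attraction

For $\rho<3/2$, an arrival reaches the cusp with $\zeta$ of order one, so its first passage is nonlinear. With $z=\sqrt\epsilon\,\tau$ and $y=\epsilon^{3/4}v$, equation (4) converges on bounded sets to
$$v''=\big(\tau+\tfrac12v'^2\big)v'-\rho v .\tag{12}$$
Primes again denote $d/d\tau$. Here $p=\tau v'/v$ and $\zeta=v^2/|\tau|^3$ satisfy
$$p_T=p^2-p+\tau^2f(p,\zeta),\qquad\zeta_T=(3-2p)\zeta,\qquad T=-\log|\tau| .$$

**Lemma 4.6.** *Let $1<\rho<3/2$. Up to sign, (12) has exactly one solution with $(p,\zeta)\to(p_*,\zeta_*)$ as $\tau\to-\infty$. Choose the sign so that $v'>0$ near $-\infty$. Then $v'\to-\infty$ at a finite positive time, while $v$ tends to a finite limit $v_*(\rho)$. The function $v_*$ is real analytic on $(1,3/2)$ and is nonzero near $3/2$.*

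*Proof. Existence and uniqueness.* In the variables $\hat p=p-P(\zeta)$ and $\hat\zeta=\zeta-\zeta_*$,
$$\hat p_T=-\tau^2\Theta_0\,\hat p+\Theta_1,\qquad \hat\zeta_T=-\lambda\hat\zeta+\Theta_2 .$$
The $\Theta_i$ are analytic in $(\hat p,\hat\zeta,\rho)$. At $\hat p=\hat\zeta=0$ we have $\Theta_0=2\nu$. Moreover, $\lambda=2\zeta_*P'(\zeta_*)>0$ and $\Theta_2=O(|\hat p|+|\hat\zeta|^2)$.

Let $\rho$ vary in a small complex disc about its given value. Take $\gamma$ small and then $K$ large. For $\tau\le-K$, the complex polydisc $|\hat p|\le\gamma^2$, $|\hat\zeta|\le\gamma$ is forward invariant. In the norm $\max(|\delta\hat p|/\gamma,|\delta\hat\zeta|)$, the two rows of the Jacobian have growth rates at most
$$-\tau^2\big(2\operatorname{Re}\nu-O(\gamma)\big)+O(1/\gamma)\qquad\text{and}\qquad-\operatorname{Re}\lambda+O(\gamma).$$
The flow thus contracts at a uniform rate in $T$. Solutions started at the center at earlier and earlier times converge, uniformly in $\rho$, to the only solution that lies in the polydisc for all $\tau\le-K$. This solution is analytic in $\rho$. It tends to the center as $\tau\to-\infty$, because $\gamma$ can be taken arbitrarily small.

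*An energy bound.* Put $u=v'$ and $g=\tau+\frac32u^2$, so that
$$u''=gu'-\nu u .$$
As $\tau\to-\infty$, we have $u^2\sim\frac23(1-2\nu)|\tau|$ and $g\sim-2\nu|\tau|$. Since $u'$ is polynomially bounded by (12),
$$u'(\tau)=-\nu\int_{-\infty}^\tau e^{\int_t^\tau g}\,u(t)\,dt\sim-\frac{u}{2|\tau|}.$$
The integral also shows that $u'<0$ up to and including the first zero of $u$, if there is one.

While $u>0$, define
$$w=-u'/u,\qquad S=-3uu',\qquad h=S'/S,\qquad k=w'/w .$$
Then $h=g+\nu/w-w$ and $k=h+2w$. Differentiation gives
$$h'=1-2\nu-2w^2-S-(\nu/w+w)h,\qquad k'=1-S+(w-\nu/w)k .$$
At $-\infty$ we have $w\sim1/(2|\tau|)$ and $S\to1-2\nu$. So $h$ is polynomially bounded and obeys a linear equation with damping $\sim2\nu|\tau|$ and forcing $o(1)$. Hence $h=o(1/|\tau|)$, and $k>0$ near $-\infty$.

Consider
$$\mathcal E=\tfrac12h^2+S-1-(1-2\nu-2w^2)\log S,$$
whose derivative is
$$\mathcal E'=-(\nu/w+w)h^2+4w^2k\log S .$$
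Its limit at $-\infty$ is $-2\nu-(1-2\nu)\log(1-2\nu)<0$, and it decreases while $k>0$ and $S<1$. Neither inequality can be the first to fail: $S=1$ would give $\mathcal E\ge0$, and $k=0$ with $S<1$ would give $k'>0$. Therefore $S<1$ as long as $u>0$.

*Blow-up.* Let $W=\tau u'-u$. Then
$$\big(e^{-\tau^2/2}W\big)'=e^{-\tau^2/2}\,\tau u\,(1-\nu-S/2),$$
which is negative while $\tau<0$ and $u>0$. Since $e^{-\tau^2/2}W\to0$ at $-\infty$, a first zero of $u$ in $\tau\le0$ would have $W<0$. But at such a zero $W=\tau u'\ge0$. Thus $u>0$ for $\tau\le0$. For $\tau\ge0$, $u$ is decreasing and concave while positive, so it vanishes at some $\tau_0>0$.

After $\tau_0$, put $U=-u$. The identity
$$U'''=gU''+(1-\nu+3UU')U'$$
shows that $U,U',U''$ remain positive. Convexity gives $U\le\tau U'$, so $U''\ge\frac32U^2U'$ and $U'\ge\frac12U^3$. Hence $U$ blows up in finite time. Since $|dv/dU|\le2/U^2$, $v$ has a finite limit $v_*$. With $j=1/U$ as the independent variable,
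$$\frac{d(\tau,v)}{dj}=\frac{(-j,\ 1)}{\frac12+\tau j^2+\rho vj^3}.$$
This system is analytic at $j=0$, so $v_*$ is analytic in $\rho$.

*The limit $\rho\uparrow3/2$.* Take a box $\mathcal B_\gamma$ belonging to $\rho=3/2$. For $\rho$ close enough to $3/2$, it contains $(p_*,\zeta_*)$ in its interior. It is also forward invariant for $\tau\le-K(\gamma)$, because the inequalities on its faces are strict.

One fixed box bounds $p$ on a fixed interval $\tau\le-K_1$. There $p\ge\rho$, so $\zeta_T\le(3-2\rho)\zeta$. Any smaller box then gives
$$\zeta(-K_1)\le\gamma\,\big(K(\gamma)/K_1\big)^{3-2\rho}$$
for $\rho$ near $3/2$. Hence $\zeta(-K_1)\to0$. As in Lemma 4.4, $v/v(-K_1)$ converges in $C^2$ on bounded intervals to a nonzero multiple of $V_{3/2}$. By (W), at a fixed large $\tau$ the quantities $v,v',v''$ have the same sign. We showed that $v''<0$ always. So $v$ is negative and decreasing from then on, and $v_*<0$. ∎

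*Proof of Theorem 4.2.* Let $E$ consist of $2$ and the zeros of $v_*$. By Lemma 4.6, it can accumulate only at $1$. It suffices to show that, for $\rho\notin E$, every arrival reaches a symmetric image of $\Sigma$.

If $\rho\ge3/2$, this follows from Lemmas 4.4 and 4.5(a), since after reflection $0<y_1=O(\epsilon^{3/4})$.

If $\rho<3/2$, Lemma 4.3(a) shows that subsequences of $y/\epsilon^{3/4}$ converge to solutions of (12). It holds for every small $\gamma$, so the limits satisfy $(p,\zeta)\to(p_*,\zeta_*)$ at $-\infty$. Up to sign, they are therefore the solution of Lemma 4.6. Fix a positive time so close to its blow-up that
$$U^2/2>K_0,\qquad |v_*|/2<|v|<U,\qquad c_0/U<|v_*|/4 .$$
After reflection if necessary, Lemma 4.5(a) applies at this time. It gives a turn with $z_*\to0$ and $|y_*|\asymp\epsilon^{3/4}$. Up to symmetry, this is the start of a return. By Lemmas 4.4 and 4.5(b), the following turn lies in an image of $\Sigma$.

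The statement about probability follows by exhausting $\mathcal G$ with compact sets. ∎

In sum, a sensitive animal follows the long axis as if it were a trail, overshoots the source by about $L$, and turns. The turn displaces it from the axis by a nearly fixed amount, and this displacement triggers the next turn.

## 5. Other Peaks and Multiple Sources

An animal with short sensors sees mainly the quadratic part of a peak. The orbits of Theorem 4.1 therefore occur well beyond Gaussian landscapes.

**Theorem 5.1.** *Let $C$ be twice continuously differentiable near a local maximum, with Hessian eigenvalues $-2\lambda/\rho$ and $-2\lambda$ there. Suppose $\lambda>0$ and that $\rho>1$ is not an integer. Fix $\phi\in(0,\pi/2)$. For every sufficiently large $\kappa$ there is $l_0>0$ such that, if $l<l_0$ and $\beta=\kappa/l^3$, then (1) has two exponentially stable periodic orbits within $O(l)$ of the maximum. Their winding numbers are those of Theorem 4.1.*

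*Proof.* Choose coordinates in which the quadratic part of $C$ is $-\lambda Q$, and rescale by $L$ as in Section 4.1. As $l\to0$, the vector field converges in $C^1$ on compact sets to (2), with $m\equiv1$ and
$$1/\epsilon=4\kappa\lambda\nu^2\rho^{-1}\cos^2\phi\,\sin\phi .$$
For noninteger $\rho$, the proof of Theorem 4.1 applies to this $m$. For large $\kappa$ it gives two hyperbolic attracting orbits. These persist under small $C^1$ perturbations, with the same winding numbers. ∎

As an example, take the two round sources of [10], with any fixed $A_1,A_2>0$:
$$C=C_1+C_2,\qquad C_{1,2}=A_{1,2}\,e^{-(x\pm d/2)^2-y^2}.$$
The Hessian of $\log C$ is diagonal, with entries $-2+4d^2C_1C_2/C^2$ and $-2$. For large $d$, the implicit function theorem gives a maximum near each source. There
$$1/\rho=1-2d^2C_1C_2/C^2,$$
and the subtracted term is positive and tends to zero as $d\to\infty$. So $1<\rho<2$ for all large $d$. Thus a second source, however distant, creates stable orbits at the first for suitable $l$ and $\beta$. By Theorem 3.1, the first source alone has none.

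## 6. Discussion

We have shown that the absence of attractors at an isolated Gaussian spot is a consequence of roundness. For every other Gaussian shape, stereo sampling alone can keep a sufficiently sensitive animal near the source, with no memory and no change of speed. Some sensitivity is necessary. The identity $\dot u=1-\beta w(C_L-C_R)$ of Section 3 holds for every $\rho$, and it shows that all trajectories escape when $\beta$ is small.

The turning point has a simple meaning. When the body is at $x=L$, the midpoint of the sensors is at $x=\rho a$, and the level curve through that point has radius of curvature $a$. So the animal turns when the contour at its sensors becomes flatter than the arc swept by their midpoint. The limiting shuttle length, $2(\rho-1)l\cos\phi$, depends only on the shape of the spot and the forward reach of the sensors. This could be tested with a robot. The two symmetry types in Theorem 4.1 resemble those computed in [10] for two nearby spots, although the parameters used there are not covered by our asymptotics.

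Several questions remain. Our threshold for $\beta$ is neither explicit nor uniform in $\rho$. The set $E$ restricts only Theorem 4.2, and we have not determined whether $v_*$ has any zeros or what the basins are at $\rho=2$. We have also not described the transitions between the two types of orbit near integer $\rho$, or the effect of noise on the very small oscillations that precede each turn.
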